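# State-dependent error correlations set the optimal error rate of Gaussian-copula committees with adjustable cutoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Hai showed that identical agents with positively correlated Gaussian-copula errors have an error floor under every aggregation rule. We determine how far this limit moves when the designer can make each member stricter or more lenient without changing its skill or its latent correlations. Members come from finitely many types with known parameters. These parameters define a depth $h\in\{0,1,2,\ldots,\infty\}$ by linear algebra. If $h\ge1$, the least expected loss of $n$ agents polled in a fixed number $r$ of rounds is

$$\exp\bigl(-\Theta(n^{1-3^{-rh}})\bigr).$$

If $h=0$, the loss is at least an inverse polynomial. A single-round panel of positive depth therefore has one of the exponents $2/3,\ 8/9,\ 26/27,\ldots,1$, and each occurs. For one type with unequal positive correlations in good and bad cases, the exponent is $2/3$. When all correlations are positive, single-round monotone rules achieve at best a power law, whose exact exponent we find. All rates are asymptotic and allow arbitrarily strict or lenient members.

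**Keywords:** collective decision-making; correlated errors; decentralized detection; error exponents; organizational design

## Significance

Independent voters need of order $\log(1/\epsilon)$ members to reach loss $\epsilon$. Identical, positively correlated Gaussian-copula voters cannot reach a small $\epsilon$ at any size. We locate the true limit for equally skilled members with exchangeable correlations and freely adjustable strictness. If the correlation is positive in both states and differs between them, a single panel of order $\log^{3/2}(1/\epsilon)$ members is necessary and sufficient. That panel must use a nonmonotone rule and include judges who almost always cast the same vote.

---

Li and Hai [1] study screening committees whose errors can be more strongly correlated in one state than in the other. For identical members they prove a positive limit on the loss of every vote-only rule (their Prop. S10). They note that large-committee results for heterogeneous members need further structure (their §S7). Related floors appear in [3, 4].

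A designer controls more than the voting rule. Sah and Stiglitz already treat each evaluator's standard of approval as a choice [2]. For conditionally independent, identically distributed observations, varying that standard across members does not improve the error exponent [6]. Under dependence it may matter, because the pattern of agreement can reveal the state. Balasubramanian, Podkopaev and Kasiviswanathan exhibit Ising models in which this pattern drives the Bayes risk to zero [5].

Here we optimize jointly over members, cutoffs and rules in the model of [1]. We prove a lower bound that covers every design and, at every positive depth, construct committees that match it up to a constant in the exponent.

## Results

### Optimal reliability of a correlated pool

**Setup.** The state $\theta$ is good ($G$) or bad ($B$). A *pool* has $J$ types, such as $J$ language models that can each be sampled repeatedly. It is specified by skills $d_1,\ldots,d_J>0$ and two positive-semidefinite $J\times J$ matrices $\Lambda_G,\Lambda_B$ with diagonal entries below one. Put $\sigma_{\theta j}=\sqrt{1-(\Lambda_\theta)_{jj}}$.

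In state $\theta$, a shared vector $T\sim\mathcal N(0,\Lambda_\theta)$ is drawn once. An agent of type $j$ with *cutoff* $x\in\mathbb R$ approves iff

$$T_j+\sigma_{\theta j}\,\varepsilon\;\le\;x+d_j\mathbf 1\{\theta=G\},\tag{1}$$

where $\varepsilon$ is its own independent standard normal noise. Its approval rates are $p_B=\Phi(x)$ and $p_G=\Phi(x+d_j)$. Two distinct agents of types $j,j'$ have latent correlation $(\Lambda_\theta)_{jj'}$. This is the heterogeneous model of [1] with correlations determined by type. One type with $\Lambda_\theta=\rho_\theta$ and a common cutoff gives the homogeneous model.

An *$r$-round committee* polls $r$ batches of fresh agents. The types and cutoffs in a batch may depend on earlier votes, and the decision is any function of all votes. The panels of [1] have $r=1$. For a fixed $0<\kappa<\infty$, the loss is

$$R=\Pr(\text{reject}\mid G)+\kappa\Pr(\text{accept}\mid B).$$

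Let $R^{(r)}_n$ be its infimum over $r$-round committees that poll at most $n$ agents.

**Depth.** Let $U_\theta$ be the range of $\Lambda_\theta$. Call a set $S$ of types *separating* if either of the following holds:

- $\sigma_{Gj}\ne\sigma_{Bj}$ for some $j\in S$;
- no vector in $U_G+U_B$ agrees with $d=(d_1,\ldots,d_J)$ on $S$.

The empty set is not separating. Starting from $S_0=\{1,\ldots,J\}$, define

$$\begin{aligned}N_i&=\{(a,b)\in U_G\times U_B:\ a_j=b_j\text{ for all }j\in S_i\},\\ S_{i+1}&=\{j\in S_i:\ a_j=0\text{ for all }(a,b)\in N_i\}.\end{aligned}\tag{2}$$

Thus $N_i$ contains the pairs of shared shocks, one from each state, that look alike to the types in $S_i$. The set $S_{i+1}$ keeps the types that these shocks never move. The *depth* $h$ is the first $i$ for which $S_i$ is not separating. If there is no such $i$, then $h=\infty$.

**Result 1. Depth and rounds determine the optimal rate.** Fix a pool, $\kappa$ and $r\ge1$. If $h\ge1$, there are constants $0<c<C$ such that, for all large $n$,

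$$\exp\bigl(-Cn^{1-3^{-rh}}\bigr)\;\le\;R^{(r)}_n\;\le\;\exp\bigl(-cn^{1-3^{-rh}}\bigr),\tag{3}$$

with $3^{-\infty}=0$. If $h=0$, then $R^{(r)}_n\ge cn^{-J}$ (Appendix, Theorems S3 and S6).

The number 3 has a simple source. A committee aiming at loss $e^{-E}$ must handle shared shocks of size $\sqrt E$. Locating a shock within a range $L$ to precision $\delta$ takes about $L/\delta$ cutoffs with $E/\delta^2$ agents each, or $EL/\delta^3$ agents. Depth and rounds let the committee descend from range $\sqrt E$ to constant precision in $rh$ steps. Equalizing the costs of these steps gives (3).

**Result 2. Every exponent in the sequence occurs.** One type with $0<\rho_G,\rho_B<1$ has depth one when $\rho_G\neq\rho_B$. Its optimal loss is $e^{-\Theta(n^{2/3})}$ in one round and $e^{-\Theta(n^{8/9})}$ in two. When $\rho_G=\rho_B$, a floor survives every choice of cutoffs and rounds.

A one-factor pool with positive loadings regains Condorcet's rate $e^{-\Theta(n)}$ exactly when its two loading vectors are not proportional. Every depth $1,2,\ldots,\infty$ is realized by pools whose correlations are all arbitrarily close to any given $\rho_G,\rho_B\in(0,1)$ (Appendix, Prop. S7).

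### Monotone architectures and full correlation matrices

**Result 3. Monotone rules obey an exact power law.** A rule is *monotone* if an extra approval never turns acceptance into rejection. This class contains all $k$-of-$n$ rules, votes with nonnegative weights, and nestings of these. Suppose all entries of $\Lambda_G$ and $\Lambda_B$ are positive. The least loss of a one-round monotone committee is $n^{-\beta^2+o(1)}$, where

$$\beta=\max_{w\ge0,\ w\ne0}\ \frac{\sum_j w_j\,|\sigma_{Gj}-\sigma_{Bj}|}{\sqrt{w^\top\Lambda_Gw}+\sqrt{w^\top\Lambda_Bw}}\tag{4}$$

(Appendix, Theorem S8). For one type,

$$\beta=\frac{\bigl|\sqrt{1-\rho_G}-\sqrt{1-\rho_B}\bigr|}{\sqrt{\rho_G}+\sqrt{\rho_B}}.$$

The classical architectures then attain the optimal exponent. When $\rho_B>\rho_G$, a polyarchy (one approval suffices) of identical, very strict agents does so. When $\rho_G>\rho_B$, a hierarchy (all must approve) of identical, very lenient agents does so (Appendix, Prop. S9).

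**Result 4. The two-thirds barrier extends to full correlation matrices.** Consider any one-round Gaussian-copula committee with bounded skills and $n\times n$ latent correlation matrices satisfying $\Sigma_G,\Sigma_B\succeq\rho\mathbf 1\mathbf 1^\top+\nu I$ for fixed $\rho,\nu>0$. Every rule has loss at least $e^{-Cn^{2/3}}$, however the two matrices otherwise differ (Appendix, Theorem S10). Result 2 shows that the exponent $2/3$ is sharp.

## Discussion

In the homogeneous model, unequal state correlations can change the best threshold but leave a floor [1]. With adjustable cutoffs, the same inequality decides whether a floor exists. The votes of judges at different cutoffs reveal the spread of the private noise, and that spread identifies the state.

For a single panel with positive correlations, decay faster than every power needs two ingredients. One is a nonmonotone rule (Result 3). The other is an unbounded range of cutoffs (Appendix, Prop. S4). Nearly constant judges, whose correlations cannot be estimated reliably in [1], supply the informative votes when a large shared shock makes everyone else unanimous.

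These results describe the limits of the model and do not predict the performance of small panels. They assume known parameters, Gaussian tails, and skills and correlations that stay fixed as cutoffs move. Measured joint failures of language models can exceed Gaussian-copula predictions [7]. At the average cross-family correlations in [1], $0.58$ and $0.60$, the one-type exponent $\beta^2$ is only about $10^{-4}$. With positive correlations, depth two or more requires both matrices to be singular, so it is sensitive to perturbation. We do not determine the best constants in (3) or the exact rate at depth zero.

## Materials and Methods

All results are analytic. We use the tail bound $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$ and two published inequalities.

- *Hoeffding* [8]. The mean of $m$ independent Bernoulli variables differs from its expectation by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.
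- *Šidák* [9]. Every centered Gaussian vector $(\xi_i)$ satisfies $\Pr(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|\xi_i|\le t_i)$.

# Appendix: Supporting Information

## S1. Model and definitions

Put $m_G=-d$, $m_B=0$ and $Y=m_\theta+T$. In state $\theta$, the vector $Y$ has a nondegenerate Gaussian density on the affine space $A_\theta=m_\theta+U_\theta$. Given $\theta$ and $Y=y$, fresh votes are independent, and agent $(j,x)$ approves with probability

$$\Phi\bigl((x-y_j)/\sigma_{\theta j}\bigr).\tag{S1}$$

A set $S$ fails to be separating exactly when $\sigma_{Gj}=\sigma_{Bj}$ on $S$ and some point of $A_G$ agrees on $S$ with some point of $A_B$.

Write $\|y\|_S=\max_{j\in S}|y_j|$, which is zero for empty $S$, and $\|y\|=\|y\|_{S_0}$. Unless stated otherwise, $n$ is large, and positive constants $c,C$ depend only on the pool, $\kappa$ and $r$. They may change between lines. Randomization averages the losses of deterministic committees, so lower bounds need only treat the latter. The form of the Gaussian density gives

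$$\Pr(\|Y-y\|\le t\mid\theta)\ge c\,t^Je^{-C\|y\|^2}\qquad(y\in A_\theta,\ 0<t\le1).\tag{S2}$$

**Lemma S1 (Structure of the chain).**

(a) *For every $i$ there is a pair $(a^{G,i},a^{B,i})\in N_i$ whose coordinates are nonzero throughout $S_i\setminus S_{i+1}$.*

(b) *There is $K_0\ge1$ such that, for all $i$, $y\in A_G$ and $y'\in A_B$,*

$$\max\bigl(\|y\|_{S_{i+1}},\|y'\|_{S_{i+1}}\bigr)\le K_0\bigl(1+\|y-y'\|_{S_i}\bigr).$$

*Proof.* (a) For each $j\in S_i\setminus S_{i+1}$, the condition $a_j=0$ defines a proper subspace of $N_i$. A real vector space is not a finite union of proper subspaces.

(b) For $j\in S_{i+1}$, the functionals $a_j$ and $b_j$ on $U_G\times U_B$ vanish on $N_i$. This is the kernel of $(a,b)\mapsto(a-b)|_{S_i}$, so both are linear functions of $(a-b)|_{S_i}$. Apply this to $(a,b)=(y+d,y')$. There are only finitely many distinct sets $S_i$, so one constant serves for all. ∎

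When $1\le h<\infty$, both bounds use the same scales. For $H=rh$ and a number $X\ge2$, set $\delta_t=X^{(3^{H-t}-1)/2}$ for $0\le t\le H$. These decrease in $t$ and satisfy

$$\delta_{t-1}=X\delta_t^3,\qquad\delta_H=1,\qquad X\delta_0^2=X^{3^H}.\tag{S3}$$

## S2. Lower bounds for arbitrary committees

A *region* is a pair $\Omega=(\Omega_G,\Omega_B)$ of nonempty compact sets $\Omega_\theta\subseteq A_\theta$. The loss of a committee $\pi$ on a region is

$$\ell(\pi;\Omega)=\Pr(\text{reject},\,Y\in\Omega_G\mid G)+\kappa\Pr(\text{accept},\,Y\in\Omega_B\mid B).$$

It is at most $R$ and cannot increase when the region shrinks. A committee with no rounds left makes a constant decision, so

$$\ell(\pi;\Omega)\ge\min(1,\kappa)\min_\theta\Pr(Y\in\Omega_\theta\mid\theta).\tag{S4}$$

For one agent, let $q(v)$ be the minimum of $\Pr(\text{vote}=v\mid\theta,y)$ over both states and all $y\in\Omega_\theta$. Its *overlap* on $\Omega$ is $\mu=q(0)+q(1)\in(0,1]$.

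**Lemma S2 (Removing one round).** *Suppose the first batch of $\pi$ has overlaps $\mu_1,\ldots,\mu_m$ on $\Omega$. Let $\pi_v$ be the committee that remains after the votes $v\in\{0,1\}^m$. For some $v$,*

$$\ell(\pi;\Omega)\ge\ell(\pi_v;\Omega)\prod_{k=1}^m\mu_k.$$

*Proof.* Throughout the region, $v$ has conditional probability at least $\prod_kq_k(v_k)$. Later agents have fresh noise, so

$$\ell(\pi;\Omega)\ge\sum_v\ell(\pi_v;\Omega)\prod_kq_k(v_k).$$

The weights sum to $\prod_k\mu_k$. Choose $v$ to minimize $\ell(\pi_v;\Omega)$. ∎

**Theorem S3 (Lower bound).** *Every pool satisfies $R^{(r)}_n\ge e^{-Cn}$. If $h=0$, then $R^{(r)}_n\ge cn^{-J}$. If $1\le h<\infty$, then $R^{(r)}_n\ge\exp(-Cn^{1-3^{-rh}})$.*

*Proof.* For the first claim, let $\Omega_\theta$ be the unit ball about $m_\theta$ in $A_\theta$. On this region, an agent with $x\ge0$ approves with probability at least $c$, and an agent with $x<0$ rejects with probability at least $c$. Every overlap is therefore at least $c$. Apply Lemma S2 in each round and then (S4).

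Now let $h<\infty$. Since $S_h$ is not separating, the noise levels agree on $S_h$, and there are points $y^G\in A_G$ and $y^B\in A_B$ that agree on $S_h$.

If $h=0$, take the balls of radius $1/n$ about these points. The probability (S1) is Lipschitz in $y_j$, uniformly in $x$, so every overlap is at least $1-C/n$. Lemma S2, (S4) and (S2) give $R\ge cn^{-J}$.

Suppose $1\le h<\infty$. Take $X=n^{3^{-H}}$, so that $\delta_0^2=n/X$.

*Step 1: nested regions.* For $\xi=(\xi_0,\ldots,\xi_{h-1})$, use Lemma S1(a) to define

$$y^\theta(\xi)=y^\theta+\sum_{l=0}^{h-1}\xi_l\,a^{\theta,l}.$$

Let $Q_0=\prod_{i<h}[0,\delta_{ir}]$. For $0\le s\le r$, a *stage-$s$ box* is a set $\prod_{i<h}[\zeta_i,\zeta_i+\delta_{ir+s}]$ contained in $Q_0$. For a box $Q$, let $\Omega_\theta(Q)$ consist of the points of $A_\theta$ within $1/n$ of $y^\theta(\xi)$ for some $\xi\in Q$.

*Step 2: every batch has a poorly covered sub-box.* Fix $1\le s\le r$, a stage-$(s-1)$ box $Q$, and a batch of at most $n$ agents. We claim that some stage-$s$ box $Q'\subseteq Q$ satisfies

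$$\prod_k\mu_k\ge e^{-Cn/X}\quad\text{on }\Omega(Q').\tag{S5}$$

Choose the lower corner $\zeta$ of $Q'$ uniformly among all positions with $Q'\subseteq Q$. Since $X\ge2$, each $\zeta_i$ is uniform on an interval of length at least $\delta_{ir+s-1}/2$.

Consider an agent $(j,x)$ with $j\in S_i\setminus S_{i+1}$ and $i<h$. Put $\delta=\delta_{ir+s}\ge1$. The terms $\xi_la^{\theta,l}_j$ fall into three cases.

- For $l<i$ they vanish, because $j\in S_{l+1}$.
- For $l=i$ the coefficient is the same number $\alpha\ne0$ in both states.
- For $l>i$ we have $0\le\xi_l\le\delta_{lr}\le\delta$.

Hence there is a constant $C_0$ with $|y_j-\alpha\zeta_i|\le C_0\delta$ for both states and all $y\in\Omega_\theta(Q')$.

Let $f(t)=\max_{\theta,j}\{-\log\Phi(t/\sigma_{\theta j})\}$. Bound the overlap below by $q(1)$ if $x\ge\alpha\zeta_i$, and by $q(0)$ otherwise. This gives

$$-\log\mu\le f\bigl(|x-\alpha\zeta_i|-C_0\delta\bigr).$$

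The function $f$ is integrable on $[0,\infty)$ and is at most $C(1+t^2)$ for $t\le0$. Averaging over $\zeta_i$ and using (S3),

$$\mathbb E[-\log\mu]\le\frac{4}{|\alpha|\,\delta_{ir+s-1}}\int_{-C_0\delta}^\infty f(t)\,dt\le\frac{C\delta^3}{\delta_{ir+s-1}}=\frac CX.$$

For an agent with $j\in S_h$, all coefficients $a_j^{\theta,l}$ vanish. Its overlap is at least $1-C/n$, as in the case $h=0$, so $-\log\mu\le C/X$ again. Summing over the batch shows that some $\zeta$ satisfies (S5).

*Step 3: iteration.* Start with $Q_0$. In round $s$, shrink the current box by Step 2, applied to the current batch. Then remove that batch by Lemma S2. After $r$ rounds we have a box $Q_r$ and a committee with no rounds left.

Each $\Omega_\theta(Q_r)$ contains a ball of radius $1/n$ in $A_\theta$ whose center has norm at most $C\delta_0$. By (S4) and (S2),

$$R\ge e^{-Crn/X}\cdot c\,n^{-J}e^{-C\delta_0^2}.$$

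Since $\delta_0^2=n/X=n^{1-3^{-H}}\ge n^{2/3}$, the polynomial factor can be absorbed in the exponent. ∎

**Proposition S4 (Bounded cutoffs).** *Suppose all entries of $\Lambda_G,\Lambda_B$ are positive and all cutoffs lie in a fixed bounded interval. Then every committee has loss at least $n^{-C}$, where $C$ also depends on the interval.*

*Proof.* Put $u=\sqrt{2\log n}$. Let $\Omega_\theta$ be the unit ball in $A_\theta$ about $m_\theta-tu\Lambda_\theta\mathbf 1$. For a large constant $t$, every agent approves with probability at least $\Phi(u)\ge1-1/(2n)$ on this region. The product of all overlaps is at least $1/2$. Lemma S2, (S4) and (S2) give $R\ge ce^{-Cu^2}$. ∎

## S3. Committees that attain the bounds

Fix a target $E\ge1$ and a small constant $\eta>0$, to be chosen in Lemma S5. A *group* is a set of agents with the same type $j$ and cutoff $x$. We use two kinds.

A *coarse group* of tolerance $\delta\ge2$ has $m=\lceil8E/\delta^2\rceil$ members and reports its majority vote, with ties rejected. It *fits* a pair $(\theta,y)$ if $|x-y_j|<\delta$ or its report equals $\mathbf 1\{y_j\le x\}$. Because $\sigma_{\theta j}\le1$, it fails to fit the true pair with conditional probability at most

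$$2^m\Phi(-\delta)^{m/2}\le\bigl(2e^{-\delta^2/2}\bigr)^{m/2}\le e^{-m\delta^2/8}\le e^{-E}.$$

A *fine group* has $\lceil E/(2\eta^2)\rceil$ members. It fits $(\theta,y)$ if its approval share is within $\eta$ of (S1). By Hoeffding's inequality, it fails to fit the true pair with conditional probability at most $2e^{-E}$.

Groups of one type are arranged in two ways.

- A *scan* with center $z$, radius $L$ and tolerance $\delta\le L$ has a coarse group at $z+l\delta$ for every integer $|l|\le L/\delta+2$. Its *output* is the smallest cutoff whose group approves, or $z$ if none does. It uses at most $7(L/\delta)\lceil8E/\delta^2\rceil$ agents.
- A *comb* with center $z$ and radius $L\ge1$ has a fine group at every integer within $L+1$ of $z$. It uses at most $CLE$ agents.

A scan or comb of type $j$ *covers* $y$ if $|y_j-z|\le L$. It fits a pair if all its groups do.

**Lemma S5 (Scans locate and combs separate).**

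(a) *If a scan of type $j$ covers $y$ and fits $(\theta,y)$, its output is within $2\delta$ of $y_j$.*

(b) *There is $\eta>0$, depending only on the pool, with the following property. Let $S$ be separating, $y\in A_G$ and $y'\in A_B$. If every type in $S$ has a comb covering $y$, these combs cannot all fit both $(G,y)$ and $(B,y')$.*

*Proof.* (a) Every group with cutoff at most $y_j-\delta$ rejects. The scan has a cutoff in $[y_j+\delta,y_j+2\delta)$, and that group approves.

(b) Suppose they all fit both pairs. For $j\in S$, the comb contains $x=\lfloor y_j\rfloor$ and $x=\lfloor y_j\rfloor+1$. At each of these cutoffs, the two values of (S1) differ by at most $2\eta$. Also $(x-y_j)/\sigma_{Gj}$ lies in a fixed compact interval. By continuity of $\Phi^{-1}$,

$$\left|\frac{x-y_j}{\sigma_{Gj}}-\frac{x-y'_j}{\sigma_{Bj}}\right|\le\omega(\eta),$$

where $\omega$ depends only on the pool and $\omega(\eta)\to0$ as $\eta\to0$. Comparing the two cutoffs gives $|\sigma_{Gj}^{-1}-\sigma_{Bj}^{-1}|\le2\omega(\eta)$.

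For small $\eta$ this forces $\sigma_{Gj}=\sigma_{Bj}$ on $S$, and then $\|y-y'\|_S\le\omega(\eta)$. Since $S$ is separating, the restrictions of $A_G$ and $A_B$ to $S$ must be disjoint. Disjoint affine subspaces are a positive distance apart, which is a contradiction for small $\eta$. ∎

**Theorem S6 (Matching construction).** *If $1\le h<\infty$, then $R^{(r)}_n\le\exp(-cn^{1-3^{-rh}})$. If $h=\infty$, then $R_n^{(r)}\le R^{(1)}_n\le e^{-cn}$.*

*Proof.* Put $K=9K_0+\|d\|$. After the vote, call $(\theta,y)$ *admissible* if $y\in A_\theta$, $\|y\|\le K\sqrt E$, and every polled group fits it. The committee accepts iff some pair $(G,y)$ is admissible.

The failure bounds for groups hold conditionally on $Y$ and on all earlier votes. Also $\Pr(\|Y\|>K\sqrt E\mid\theta)\le Je^{-E}$. With at most $n$ groups, the true pair is therefore admissible except with probability $(2n+J)e^{-E}$. We choose the groups so that two pairs $(G,y)$ and $(B,y')$ are never both admissible. It then follows that

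$$R\le(1+\kappa)(2n+J)e^{-E}.\tag{S6}$$

*Finite depth.* Use the scales (S3) with $E=\delta_0^2$. For each $i<h$ and $j\in S_i$, run the following sequence of type-$j$ scans. All sequences run in parallel.

Set $z_0=0$. In round $s$, scan with center $z_{s-1}$, radius $K\delta_{ir+s-1}$ and tolerance $2\delta_{ir+s}$, and call the output $z_s$. If $i=h-1$, add in round $r$ a comb with center $z_{r-1}$ and radius $K\delta_{H-1}=KX$.

Since $\delta_t^2\le E$, the scan with $t=ir+s$ uses at most $CE\delta_{t-1}/\delta_t^3=CEX$ agents. So does each comb. The total is at most $C_1EX=C_1X^{3^H}$ for a constant $C_1$. Take $X=(n/C_1)^{3^{-H}}$, which gives $E=(n/C_1)^{1-3^{-H}}$.

Suppose $(G,y)$ and $(B,y')$ are both admissible. We show by induction that

$$\|y\|_{S_i}\le K\delta_{ir}\quad\text{and}\quad\|y'\|_{S_i}\le K\delta_{ir}\qquad(0\le i<h).\tag{S7}$$

For $i=0$ this is part of admissibility. Assume it for $i$, and take $j\in S_i$. The first scan in sequence $(i,j)$ covers $y$ and $y'$. By Lemma S5(a), whenever scan $s$ covers both, $z_s$ is within $4\delta_{ir+s}$ of $y_j$ and of $y'_j$. As $K\ge4$, the next scan also covers both. After round $r$ we obtain $\|y-y'\|_{S_i}\le8\delta_{(i+1)r}$. Lemma S1(b) bounds both norms on $S_{i+1}$ by $9K_0\delta_{(i+1)r}$, which completes the induction.

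For $i=h-1$, each comb has the same center and radius as the last scan of its sequence, so it covers $y$. Since $S_{h-1}$ is separating, this contradicts Lemma S5(b). Now (S6) gives the claimed bound.

*Infinite depth.* The chain stabilizes at a separating set $S=S_i=S_{i+1}$. Put $L_0=64K_0$. For each $j\in S$, poll the following in one round, all with center zero:

- a comb of radius $L_0$;
- for each $L=2^lL_0\le2K\sqrt E$ with $l\ge1$, a scan of radius $L$ and tolerance $L/(32K_0)$.

The scan of radius $L$ uses at most $CE/L^2$ agents. The total is at most $C_1E$, so we may take $E=n/C_1$.

Suppose $(G,y)$ and $(B,y')$ are both admissible, and put $M=\max(\|y\|_S,\|y'\|_S)$. Lemma S5(b) excludes $M\le L_0$. Hence one of the radii satisfies $L/2<M\le L$. Its scans give $\|y-y'\|_S\le L/(8K_0)$. Lemma S1(b) then gives $M\le K_0+L/8<L/2$, a contradiction. Again (S6) gives the claimed bound. ∎

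## S4. Pools of every depth

**Proposition S7 (Computing the depth).**

(a) *One type with $0<\rho_G,\rho_B<1$ has depth one if $\rho_G\ne\rho_B$. If $\rho_G=\rho_B$, it has depth zero, and the loss has a positive lower bound independent of $n$ and $r$.*

(b) *Let $\Lambda_\theta=\lambda_\theta\lambda_\theta^\top$ with all loadings positive. Then $h=\infty$ if $\lambda_G$ and $\lambda_B$ are not proportional, and $h\le1$ otherwise.*

(c) *If one matrix is nonsingular and the other has positive diagonal, then $h\le1$.*

(d) *Given $\rho_G,\rho_B\in(0,1)$ and $h\in\{1,2,\ldots,\infty\}$, there are pools of depth $h$ with equal skills and with all entries of $\Lambda_\theta$ arbitrarily close to $\rho_\theta$.*

*Proof.* (a) Here $U_G=U_B=\mathbb R$. Thus $S_1$ is empty, and $S_0$ is separating iff $\rho_G\ne\rho_B$. If both equal $\rho$, the votes depend on the state only through $Y$. The loss is then at least the positive Bayes risk for testing $\mathcal N(-d,\rho)$ against $\mathcal N(0,\rho)$.

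(b) For proportional loadings, $U_G=U_B$ contains a vector with no zero coordinate, so $S_1$ is empty. Otherwise $N_0=\{0\}$ and every $S_i$ equals $S_0$. Some loading differs between the states, so $S_0$ is separating.

(c) The $j$th column of the second matrix lies in $U_G\cap U_B$ and has nonzero $j$th coordinate. Hence $S_1$ is empty.

(d) Fix any common skill and a small $t>0$. For $h=\infty$, apply (b) to the loadings $(\sqrt{\rho_G},\sqrt{\rho_G})$ and $(\sqrt{\rho_B},\sqrt{\rho_B+t})$.

For finite $h$, choose $\rho'_G\ne\rho'_B$ within $t$ of $\rho_G,\rho_B$. In state $\theta$, draw

$$(F_0,\ldots,F_{h-1})\sim\mathcal N\bigl(0,\ \rho'_\theta\mathbf 1\mathbf 1^\top+tI\bigr).$$

Use $2h-1$ types, labeled $(l,1)$ for $0\le l<h$ and $(l,2)$ for $0\le l<h-1$. Set

$$T_{(l,1)}=F_l,\qquad T_{(l,2)}=F_l+t\,F_{l+1}\mathbf 1\{\theta=B\}.$$

All entries of $\Lambda_\theta$ tend to $\rho_\theta$ as $t\to0$, so this is a valid pool for small $t$.

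We claim that $S_i$ consists of the types with $l\ge i$. This holds for $i=0$. Given the claim for $i<h$, two shocks generated by $F$ in state $G$ and $F'$ in state $B$ agree on $S_i$ exactly when $F_i=F'_i$ and $F_l=F'_l=0$ for all $l>i$. The common value $F_i$ is free. Thus (2) removes precisely the types with $l=i$.

It follows that $S_h$ is empty. Every earlier set contains type $(h-1,1)$, whose noise level differs between the states. The depth is therefore $h$. ∎

## S5. Monotone architectures

Throughout this section, all entries of $\Lambda_G,\Lambda_B$ are positive. Write $\Delta_j=|\sigma_{Gj}-\sigma_{Bj}|$ and $s_\theta(w)=\sqrt{w^\top\Lambda_\theta w}$. Represent $Y$ as $m_\theta+\Lambda_\theta^{1/2}W$ with $W$ standard normal in $\mathbb R^J$. Each row of $\Lambda_\theta^{1/2}$ has Euclidean norm at most one.

**Theorem S8 (Exact monotone exponent).** *The infimum of the loss over one-round committees with at most $n$ agents and a monotone rule is $n^{-\beta^2+o(1)}$, with $\beta$ given by (4).*

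*Proof.* *Lower bound.* Consider the compact convex set

$$\bigl\{\Lambda_G^{1/2}g_G-\Lambda_B^{1/2}g_B:\ \|g_G\|_2\le\beta,\ \|g_B\|_2\le\beta\bigr\}.$$

It meets $\Delta+[0,\infty)^J$. Otherwise strict separation would give a nonzero $w\ge0$ with $\beta(s_G(w)+s_B(w))<w^\top\Delta$, contrary to (4). Fix $g_G,g_B$ that give a point of the intersection.

Put $u=\sqrt{2\log(2n)}$ and $g_0=t\Lambda_G^{1/2}\mathbf 1$, where the constant $t$ satisfies $t\Lambda_G\mathbf 1\ge d+2\cdot\mathbf 1$ coordinatewise. In state $G$, restrict $W$ to the Euclidean unit ball about $ug_G+g_0$. In state $B$, restrict it to the unit ball about $ug_B$. Any resulting values $y$ and $y'$ of $Y$ satisfy $y_j-y'_j\ge u\Delta_j$ for all $j$.

Run the committee at $(G,y)$ and at $(B,y')$ with the same private noises. With probability at least $1/2$, all of them lie in $[-u,u]$. Then

$$y_j+\sigma_{Gj}\varepsilon\ge y'_j+\sigma_{Bj}\varepsilon$$

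for every agent. Each agent who approves in the good run also approves in the bad run, so a monotone rule errs in at least one run.

The two conditional error probabilities therefore sum to at least $1/2$ for every such $y,y'$. So do their infima over the two balls. Each ball has probability at least $c\exp(-(\beta u+C)^2/2)$, and hence $R\ge n^{-\beta^2-o(1)}$.

*Upper bound.* There is nothing to prove if $\beta=0$. Otherwise fix a small $\eta\in(0,1/2)$. Put $u=\sqrt{2\log n}$ and $M=\lceil(\beta+2)/\eta^2\rceil$. For every type $j$ and integer $|l|\le M$, form a group of $m=\lfloor n/(J(2M+1))\rfloor$ agents with cutoff $l\eta^2u$.

If $\sigma_{Bj}>\sigma_{Gj}$, make each type-$j$ group a hierarchy and set $e_j=1$. Otherwise make it a polyarchy and set $e_j=-1$. A group approves iff $Y_j+e_j\sigma_{\theta j}D$ is at most its cutoff, where $D$ is the maximum of $e_j\varepsilon$ over its members.

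Call a group *irregular* if $|D-u|>\eta u$. Since $m\Phi(-(1-\eta)u)=n^{2\eta-\eta^2-o(1)}$, for large $n$ we have

$$\Pr(D>(1+\eta)u)\le n^{-2\eta},\qquad\Pr(D<(1-\eta)u)\le e^{-n^\eta}.\tag{S8}$$

The maxima are independent and their number does not grow with $n$. Thus more than $\beta^2/\eta$ groups are irregular with probability $O(n^{-2\beta^2})$. Exclude this event, and suppose $\|W\|_2\le\beta u$.

Put $v_j=Y_j+e_j\sigma_{\theta j}u$. Then $|v_j|\le(\beta+2)u$ for large $n$, so $v_j$ lies within the range of cutoffs. A regular group whose cutoff is farther than $\eta u$ from $v_j$ approves iff its cutoff exceeds $v_j$. At most $2/\eta+1$ cutoffs are within $\eta u$ of $v_j$. If $P_j$ counts the approving groups of type $j$, it follows that

$$\bigl|\eta^2u(M-P_j)-v_j\bigr|\le\eta^2u\bigl(2+(2+\beta^2)/\eta\bigr)\le(3+\beta^2)\eta u.\tag{S9}$$

Let $w$ attain (4), and put $b_\theta=\sum_jw_je_j\sigma_{\theta j}$. Since $b_B-b_G=w^\top\Delta$, we can define

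$$\tau=b_G+\beta s_G(w)=b_B-\beta s_B(w).$$

Accept iff $\sum_jw_j\eta^2(M-P_j)\le\tau$. This rule is monotone.

In state $\theta$ we have $|w^\top v-b_\theta u|\le s_\theta(w)\|W\|_2+w^\top d$, and $s_\theta(w)>0$. By (S9), for large $n$ the decision is correct whenever $\|W\|_2\le(\beta-C\eta)u$, where $C$ does not depend on $\eta$. The complementary event has probability $n^{-(\beta-C\eta)^2+o(1)}$. Letting $\eta\to0$ proves the bound. ∎

**Proposition S9 (Optimality of the classical architectures).** *For one type with $0<\rho_G<\rho_B<1$, a polyarchy of $n$ agents with a suitable common cutoff has loss $n^{-\beta^2+o(1)}$. For $0<\rho_B<\rho_G<1$, the same holds for a hierarchy.*

*Proof.* Exchanging the two states and the two votes reduces the second claim to the first. Theorem S8 supplies the lower bound. Put $u=\sqrt{2\log n}$ and use the cutoff

$$x=(\beta\sqrt{\rho_G}-\sigma_G)u=-(\beta\sqrt{\rho_B}+\sigma_B)u.$$

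The polyarchy accepts iff $Y-\sigma_\theta D\le x$, where $D$ is a maximum of $n$ standard normals.

If $D\ge(1-\eta)u$, a false rejection requires $W>(\beta-\eta\sigma_G/\sqrt{\rho_G})u$. The second bound in (S8) holds for every fixed small $\eta$, so false rejection has probability at most $n^{-\beta^2+o(1)}$.

For $a\ge0$ and real $t$, Chernoff's bound gives $\Phi(-a+t)\le e^{-a^2/2+at}$. Hence false acceptance has probability

$$\mathbb E\,\Phi\!\left(-\beta u+\frac{\sigma_B(D-u)}{\sqrt{\rho_B}}\right)\le n^{-\beta^2}\,\mathbb E\,e^{bu(D-u)},\qquad b=\frac{\beta\sigma_B}{\sqrt{\rho_B}}.$$

Here $b\le\sigma_B(1-\sigma_B)/\rho_B=\sigma_B/(1+\sigma_B)\le1/2$. A union bound gives $\Pr(u(D-u)>t)\le e^{-t}$ for $t\ge0$. The last expectation is therefore at most $2$. ∎

## S6. Full correlation matrices

This section drops the assumption of finitely many types. In state $\theta$, let $Z\sim\mathcal N(0,\Sigma_\theta)$, where $\Sigma_\theta$ has unit diagonal. Agent $i$ approves iff $Z_i\le c_{\theta i}$.

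**Theorem S10 (A component shared by both states).** *Suppose $|c_{Gi}-c_{Bi}|\le\bar d$ for all $i$, and $\Sigma_G,\Sigma_B\succeq\rho\mathbf 1\mathbf 1^\top+\nu I$ with $\rho,\nu>0$. Every rule based on the $n$ votes has loss at least $e^{-Cn^{2/3}}$, where $C$ depends only on $\bar d,\rho,\nu,\kappa$.*

*Proof.* Write $Z=\sqrt\rho\,W\mathbf 1+\xi$, where $W$ is a standard normal scalar and $\xi\sim\mathcal N(0,\Psi_\theta)$ is independent of it. The matrix $\Psi_\theta=\Sigma_\theta-\rho\mathbf 1\mathbf 1^\top$ satisfies $\Psi_\theta\succeq\nu I$ and has diagonal at most one.

Fix $t\ge0$ and put $x_i=c_{Bi}$. We bound the probability of the vote pattern $v_i=\mathbf 1\{x_i\ge t\}$ in both states. Define

$$b_i=(1-2v_i)(\bar d+2)\,\mathbf 1\{|x_i-t|<\bar d+2\},\qquad L_i=\max(1,\ |x_i-t|-\bar d-1).$$

Suppose $\sqrt\rho\,W\in[t,t+1]$ and $|\xi_i-b_i|\le L_i$ for all $i$. Then $Z_i\le x_i-\bar d$ when $v_i=1$, and $Z_i>x_i+\bar d$ when $v_i=0$. The votes therefore equal $v$ in either state.

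The box $Q=\prod_i[-L_i,L_i]$ is symmetric. Translating the Gaussian density and applying Šidák's inequality gives

$$\begin{aligned}\Pr(\xi\in b+Q)&=e^{-b^\top\Psi_\theta^{-1}b/2}\;\mathbb E\bigl[\mathbf 1_Q(\xi)\cosh(b^\top\Psi_\theta^{-1}\xi)\bigr]\\&\ge e^{-\|b\|_2^2/(2\nu)}\prod_i\bigl(2\Phi(L_i)-1\bigr)=\exp\Bigl(-\sum_ig(x_i-t)\Bigr),\end{aligned}$$

where

$$g(s)=\frac{(\bar d+2)^2}{2\nu}\mathbf 1\{|s|<\bar d+2\}-\log\bigl(2\Phi(\max(1,|s|-\bar d-1))-1\bigr).$$

The function $g$ is nonnegative and integrable. Averaging over $t\in[0,n^{1/3}]$ gives a value of $t$ with $\sum_ig(x_i-t)\le n^{2/3}\int g$. For this $t$, the event $\sqrt\rho\,W\in[t,t+1]$ has probability at least $e^{-Cn^{2/3}}$. Thus $v$ has probability at least $e^{-Cn^{2/3}}$ in both states, and any decision at $v$ is wrong in one of them. ∎

## S7. Extended related work

**Error floors.** The model, the loss and the use of state-specific correlations come from Li and Hai [1]. Their Prop. S10 keeps one cutoff fixed for all members. Their Prop. S9, which shows that growing hierarchies and polyarchies degenerate, also fixes the cutoff. Our Prop. S9 lets it change with $n$. Turkmen, Buyukates and Bastopcu prove a floor for the optimal rule with equicorrelated, equally accurate members [3]. Aksu proves a floor for majority voting under a shared cause [4]. These floors concern identical members, whereas our lower bounds hold for every choice of cutoffs.

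**Learning despite dependence.** It is known that dependence need not create a floor. The examples in [5] use a state-dependent Curie–Weiss interaction. In population coding, correlated noise need not limit accuracy, particularly when neurons are heterogeneous [12, 13]. To our knowledge, the depth (2), the rate classification (3) and the monotone exponent (4) are new.

**Biased evaluators and decentralized detection.** Calvert [10] and Meyer [11] show that a biased source of coarse information can be more useful than a neutral one. Tsitsiklis treats large numbers of conditionally independent sensors [6]. Work on dependent sensors characterizes optimal local rules in Gaussian and hidden-variable models [14, 15]. Braca, Marano and Matta obtain consistent detection from the most extreme of many independent observations [16]. The constructions in §S5 apply that extreme-value idea in the presence of shared noise.

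**One-bit estimation.** Locating a parameter first and then placing thresholds near it is a standard device in one-bit estimation [17, 18]. Lau and Scarlett prove an adaptivity gap by observing that a fixed interval query is informative about few locations [18]. Our scans and the averaging step in Theorem S3 build on these ideas. The additional ingredient is the chain (2). It lets the votes of some types confine the relevant shocks of others within one round, so depth and rounds enter the exponent through their product.
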